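\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\begin{document}

\title{Partial Degree Bounded Edge Packing with Arbitrary Bounds: Below Factor Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the Partial Degree Bounded Edge Packing (PDBEP) problem each vertex of a simple
graph has a degree bound, and one seeks a largest subgraph in which every edge has
an end that respects its bound. For arbitrary bounds, Aurora, Singh and Mehta
obtained approximation factor $2$, and factor $O(\log n)$ when the edges are
weighted. Aurora, Jena and Raman later reduced the weighted factor to a constant.
We give a deterministic polynomial time algorithm with factor $3/2$ for the
unweighted problem with arbitrary bounds. For arbitrary bounds and non-negative
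edge weights we give a deterministic algorithm with factor $2$. Both algorithms
round the same linear program, whose integrality gap in the weighted case we show
to be exactly $2$. By adding semidefinite constraints we then obtain a randomized
algorithm for the weighted problem with factor $1.94$ in expectation.
\end{abstract}

\section{Introduction}

An instance of the {\em partial degree bounded edge packing problem} (PDBEP)
consists of a simple graph $G=(V,E)$ and a non-negative integer $c_v$ for each
vertex $v$. For $F\subseteq E$ let $d_F(v)$ be the number of edges of $F$ at $v$.
The set $F$ is {\em feasible} if
\[
 d_F(u)\le c_u \quad\text{or}\quad d_F(v)\le c_v \qquad\text{for every } uv\in F .
\]
The goal is a feasible set of maximum size. In the weighted case every edge has a
rational weight $w_{uv}\ge 0$ and we maximize $w(F)$. Lowering $c_v$ to the degree
of $v$ in $G$ does not change the feasible sets, so we assume that no bound exceeds
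the degree. We write $\OPT$ for the optimum, $N(u)$ for the set of neighbors of $u$,
$n=|V|$ and $C=\sum_v c_v$. An algorithm has factor $\alpha$ if its output has value
at least $\OPT/\alpha$.

The problem comes from the study of binary strings \cite{Zhang}. It also models jobs
that use two resources each and can run whenever one of the two is not overloaded.

\subsection{Related Work}

Zhang \cite{Zhang} introduced PDBEP with a uniform bound, proved it NP-hard, and
gave factors $2$ and $32/11$ for the bounds $1$ and $2$. Aurora, Singh and Mehta
\cite{ASM} considered arbitrary bounds. Their best factor for the unweighted problem
is $2$, obtained by deleting edges, and for the weighted problem it is $2+2\log n$.
They showed that a natural linear relaxation has integrality gap $\Omega(n)$. They
asked whether this gap can be reduced and whether the weighted problem has a constant
factor algorithm. The journal version \cite{ASM2} also treats hypergraphs. Aurora,
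Jena and Raman \cite{AJR} obtained a constant factor for the weighted problem, even
in a more general model with edge demands, and proved APX-hardness. To our knowledge
no factor below $2$ was known for arbitrary bounds, with or without weights.

When all bounds equal $1$, PDBEP is the spanning star forest problem. For this
special case, without weights, Chen et al.\ \cite{Chen} find a $0.71$ fraction of the
optimum and Athanassopoulos et al.\ \cite{ACKK} a fraction above $0.8$. We do not
improve on these special-case ratios.

\subsection{Our Contribution}

All the results below hold for arbitrary bounds, and all the algorithms run in
polynomial time.

Our main result is a deterministic algorithm with factor $3/2$ for the unweighted
problem (Theorem~\ref{thm:main}). It rests on an additive guarantee: one can always
find a feasible set with at least $\OPT-C/4$ edges. We round a linear program twice,
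and between the two roundings we compute a maximum degree-bounded subgraph.
The second rounding serves the vertices that this subgraph leaves short. The absence
of short augmenting paths ensures that the second rounding destroys no edge of the
subgraph.

For the weighted problem we round the same program within factor $2$
(Theorem~\ref{thm:two}), and we show that its integrality gap is exactly $2$
(Theorem~\ref{thm:gap}). The rounding has slack except on edges that behave like arcs
of a directed cut. Handling those by semidefinite programming gives factor $1.94$ in
expectation (Theorem~\ref{thm:sdp}).

Several tools are borrowed. Rounding with probabilities of the form $1-\eu^{-tx}$, and
balancing the result against a simple combinatorial solution, is the approach of
Chen et al.\ \cite{Chen} to star forests. Completing a partial cover by an optimal
matching is familiar from set cover \cite{DF}. Lemma~\ref{lem:clock} is a case of
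the Poisson clock argument of Calinescu et al.\ \cite{CCPV}. The probabilities
$1/4+x/2$ are those used by Trevisan \cite{Trevisan} for directed cuts, and the
hyperplane rounding is due to Goemans and Williamson \cite{GW}.

\section{Approximation Algorithm for the unweighted case}

We first recall the edge deletion bound.

\begin{lemma}[\cite{ASM}]\label{lem:half}
A feasible set with at least $C/2$ edges can be found in polynomial time.
\end{lemma}

\begin{proof}
Start from $E$. As long as both ends of some edge exceed their bounds, delete that
edge. The final set is feasible, and every $v$ still has degree at least $c_v$.
$\Box$
\end{proof}

\subsection{The Linear Program}

Given a feasible set, call a vertex {\em high} if it exceeds its bound and {\em low}
otherwise. Let $x_v$ indicate that $v$ is high. For each ordered pair $(u,v)$ of
adjacent vertices, let $y_{uv}$ indicate that the edge $uv$ is chosen, $u$ is low and
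$v$ is high. Let $z_{uv}=z_{vu}$ indicate that $uv$ is chosen and both its ends are
low. These indicators satisfy the following program, in which $w\equiv1$ throughout
this section.
\begin{align}
\text{LP1: maximize}\quad & \sum_{uv\in E} w_{uv}\,(y_{uv}+y_{vu}+z_{uv}) \notag\\
\text{subject to}\quad & y_{uv}\le x_v && \forall (u,v), \label{c1}\\
& y_{uv}+z_{uv}\le 1-x_u && \forall (u,v), \label{c2}\\
& \sum_{v\in N(u)}(y_{uv}+z_{uv})\le c_u(1-x_u) && \forall u, \label{c3}\\
& 0\le x\le 1,\quad y\ge0,\quad z\ge 0. \notag
\end{align}
Hence the optimal value $\LP$ is at least $\OPT$. We write $\ell_u=1-x_u$.

The next lemma is used in both the unweighted and the weighted analysis.

\begin{lemma}\label{lem:clock}
Let $k\ge0$ be an integer, $\theta\ge0$ and $a_1,\dots,a_r\in[0,1]$. Let
$X_1,\dots,X_r$ be independent $0/1$ variables with
$\Pr[X_i=1]\ge 1-\eu^{-\theta a_i}$. Then
\[
 \Ex\min\Big\{k,\sum_i X_i\Big\}\ \ge\ (1-\eu^{-\theta})\min\Big\{k,\sum_i a_i\Big\}.
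\]
\end{lemma}

\begin{proof}
Give the items independent exponential clocks with rates $a_i$, and let $R_t$ be the
set of items whose clock has rung by time $t$. Put $f(t)=\Ex\min\{k,|R_t|\}$ and
$\kappa=\min\{k,\sum_i a_i\}$. By monotonicity the left side is at least $f(\theta)$.
Now
\[
 f'(t)=\Ex\Big[\ind[\,|R_t|<k\,]\sum_{i\notin R_t}a_i\Big]\ \ge\ \kappa-f(t).
\]
Indeed, if $|R_t|<k$ the sum is at least $\kappa-|R_t|$, and otherwise
$\kappa-\min\{k,|R_t|\}\le0$. Since $f(0)=0$, we get
$f(\theta)\ge(1-\eu^{-\theta})\kappa$. $\Box$
\end{proof}

\subsection{Two-Round Rounding Algorithm}

\noindent{\bf Algorithm 1}

\smallskip\noindent
Step 1: Compute an optimal solution $(x,y,z)$ of LP1.

\smallskip\noindent
Step 2: Put each vertex $v$ into $H_1$ independently with probability
$1-\eu^{-x_v}$. Each $u\notin H_1$ picks $j_u=\min\{c_u,|N(u)\cap H_1|\}$ of its edges
to $H_1$.

\smallskip\noindent
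Step 3: In $G-H_1$ compute a largest edge set $M$ with $d_M(u)\le c_u-j_u$ for all
$u\notin H_1$. This is a simple $b$-matching problem and is solvable in polynomial
time \cite{Schrijver}. Let $\delta_u=c_u-j_u-d_M(u)$ and
$D=\{u\notin H_1:\delta_u>0\}$. Call an edge of $G-H_1$ {\em free} if it is not in $M$
and has an end in $D$. By the maximality of $M$, a free edge has exactly one end in $D$.

\smallskip\noindent
Step 4: Put each vertex $v\notin H_1\cup D$ into $H_2$ independently with probability
$1-\eu^{-x_v}$. Each $u\in D$ picks as many free edges to $H_2$ as it can, up to
$\delta_u$. Let $n_u$ be their number, and put $n_u=0$ for $u\notin D$.

\smallskip\noindent
Step 5: Let $K$ consist of the vertices of $H_2$ that are incident with an edge picked
in Step 4. Discard the edges that vertices of $K$ picked in Step 2. Output the set
$F$ formed by $M$ and all remaining picked edges.

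\begin{lemma}\label{lem:feas}
The set $F$ is feasible, and
\begin{equation}\label{eq:count}
 |F|\ \ge\ \sum_{u\notin H_1}\Big(j_u\ind[u\notin H_2]+\tfrac12 d_M(u)+n_u\Big).
\end{equation}
\end{lemma}

\begin{proof}
A vertex $u\notin H_1\cup K$ has degree $j_u+d_M(u)+n_u\le c_u$. So it is enough to
show that every edge of $F$ has an end outside $H_1\cup K$. For an edge picked in
Step 2 or Step 4 and not discarded, the vertex that picked it is such an end.

Suppose that $vv'\in M$ has both ends in $K$. Then Step 4 picked two distinct edges
$uv$ and $u'v'$ with $u,u'\in D$. If $u=u'$, then $\delta_u\ge n_u\ge2$. In either case,
replacing $vv'$ by $uv$ and $u'v'$ enlarges $M$ within the bounds of Step 3, a
contradiction.

The edges of Steps 2, 3 and 4 form disjoint sets, no edge is picked twice, and
$K\subseteq H_2$. This gives (\ref{eq:count}). $\Box$
\end{proof}

\subsection{Analysis}

For a vertex $u$ and $v\in N(u)$ put
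\[
 a_{uv}=\frac{y_{uv}}{\ell_u},\qquad b_{uv}=\frac{z_{uv}}{\ell_u},\qquad
 A_u=\sum_{v\in N(u)}a_{uv},\qquad B_u=\sum_{v\in N(u)}b_{uv},
\]
where all four are $0$ if $\ell_u=0$. The constraints and the objective of LP1 give
\begin{equation}\label{eq:ab}
 a_{uv}+b_{uv}\le1,\qquad A_u+B_u\le c_u,\qquad
 \LP=\sum_u \ell_u\Big(A_u+\frac{B_u}2\Big).
\end{equation}
Define also
\[
 q_u=\eu^{-x_u},\qquad g_u=1-\eu^{-\ell_u},\qquad \psi_u=\min\{g_u,1/2\}.
\]
Since $t/2\le1-\eu^{-t}\le t$ on $[0,1]$, we have
\begin{equation}\label{eq:order}
 \ell_u/2\ \le\ \psi_u\ \le\ \ell_u\ \le\ q_u .
\end{equation}

We first fix the outcome of Steps 2 and 3 and analyze the second round.

\begin{lemma}\label{lem:second}
For every outcome of Steps 2 and 3, the expectation over $H_2$ of the right side of
(\ref{eq:count}) is at least
\[
 \Psi(H_1)=\sum_{u\notin H_1}\Big((q_u-\psi_u)j_u+\psi_uA_u+\tfrac14\ell_uB_u\Big).
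\]
\end{lemma}

\begin{proof}
Give each $u\notin H_1$ the credit $q_uj_u+d_M(u)/2+\Ex n_u$. As
$\Pr[u\notin H_2]\ge q_u$, the total credit is at most the expectation in question.
Next, along every free edge $uv$, move $z_{uv}/4$ units of credit from the end outside
$D$ to the end in $D$. The total does not change. Let $T_u$ be the resulting credit of
$u$. We show that $T_u$ is at least the term of $u$ in $\Psi(H_1)$, and we drop the
subscript $u$.

Suppose that $u\notin D$. Then $d_M(u)=c-j$, and $u$ gives away at most $\ell B/4$.
Using $\psi\le1/2$ we get
\[
 T\ \ge\ qj+\psi(c-j)-\ell B/4\ =\ (q-\psi)j+\psi c-\ell B/4 .
\]
By (\ref{eq:ab}) and (\ref{eq:order}),
\begin{equation}\label{eq:full}
 \psi c\ \ge\ \psi A+\psi B\ \ge\ \psi A+\ell B/2,
\end{equation}
and the claim follows.

Suppose that $u\in D$. Let $A'$ and $B'$ be the sums of $a_{uv}$ and of $b_{uv}$ over
the free edges $uv$. The other end $v$ of a free edge lies outside $H_1\cup D$. By
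(\ref{c1}) it enters $H_2$ with probability at least $1-\eu^{-\ell a_{uv}}$. So
Lemma~\ref{lem:clock} gives $\Ex n_u\ge\psi\min\{\delta,A'\}$. The vertex $u$ receives
$\ell B'/4$, and $d_M(u)=c-\delta-j$. Therefore
\[
 T\ \ge\ (q-\psi)j+\psi(c-\delta)+\psi\min\{\delta,A'\}+\ell B'/4 .
\]
If $\delta\le A'$, the claim follows from (\ref{eq:full}). Otherwise note that $j<c$,
so $u$ picked all its edges to $H_1$. Thus exactly $j+d_M(u)=c-\delta$ edges at $u$
are not free. Each of them has $a_{uv}+b_{uv}\le1$, whence
\[
 \psi(c-\delta)\ \ge\ \psi(A-A')+\psi(B-B')\ \ge\ \psi(A-A')+\ell(B-B')/4 .
\]
Adding $\psi A'+\ell B'/4$ proves the claim. $\Box$
\end{proof}

The first round requires one inequality in a single variable.

\begin{lemma}\label{lem:calc}
Let $x\in[0,1]$, $q=\eu^{-x}$, $g=1-\eu^{x-1}$ and $\psi=\min\{g,1/2\}$. Then
\[
 q\big((q-\psi)g+\psi\big)\ \ge\ \tfrac34-x .
\]
\end{lemma}

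\begin{proof}
We have $g=1-1/(\eu q)$ and $x=-\ln q$. So the claim is that
\[
 h(q)=q^2-\frac q\eu+\frac\psi\eu-\ln q\ \ge\ \frac34
 \qquad\text{for } q\in[1/\eu,1].
\]
If $q\ge2/\eu$, then $\psi=1/2$. From $-\ln q\ge\ln\frac54+1-\frac54q$ we obtain
\[
 h(q)\ \ge\ q^2-\Big(\frac54+\frac1\eu\Big)q+1+\ln\frac54+\frac1{2\eu}
 \ \ge\ 1+\ln\frac54+\frac1{2\eu}-\frac14\Big(\frac54+\frac1\eu\Big)^2 .
\]
The last expression exceeds $1+0.2231+0.1839-0.6545>3/4$.

If $q\le2/\eu$, then $\psi=1-1/(\eu q)$. With $r=\eu q\in[1,2]$, differentiation gives
\[
 \eu^3q^2h'(q)=2r^3-r^2-\eu^2r+\eu .
\]
This polynomial is convex on $[1,2]$. Its values at the ends are $1-\eu^2+\eu<0$ and
$12-2\eu^2+\eu<-0.05$. So $h$ decreases on this range, and $h(q)\ge h(2/\eu)\ge3/4$.
$\Box$
\end{proof}

\begin{lemma}\label{lem:add}
Algorithm 1 satisfies $\Ex|F|\ge\Ex\Psi(H_1)\ge\LP-C/4$.
\end{lemma}

\begin{proof}
The first inequality follows from Lemmas \ref{lem:feas} and \ref{lem:second}. For the
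second, fix a vertex $u$ and drop its subscript. It lies outside $H_1$ with probability
$q$, independently of its neighbors. Lemma~\ref{lem:clock} and (\ref{c1}) give
$\Ex[j\mid u\notin H_1]\ge gA$. Since $q\ge\psi$, the expected contribution of $u$ to
$\Psi(H_1)$ is at least
\[
 q\big((q-\psi)g+\psi\big)A+\tfrac14q\ell B .
\]
By Lemma~\ref{lem:calc} the coefficient of $A$ is at least $\ell-1/4$. The coefficient
of $B$ is at least $\ell^2/4\ge\ell/2-1/4$. Hence $u$ contributes at least
$\ell(A+B/2)-c/4$. Now sum over $u$ and use (\ref{eq:ab}). $\Box$
\end{proof}

\begin{theorem}\label{thm:main}
For unweighted PDBEP with arbitrary bounds, a feasible set with at least
$\max\{\OPT-C/4,\;C/2\}$ edges can be found in deterministic polynomial time. This gives
approximation factor $3/2$.
\end{theorem}

\begin{proof}
We derandomize Algorithm 1 by conditional expectations. First choose $H_1$, one vertex
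at a time, with $\Psi$ as the objective. Then compute $M$ and choose $H_2$ in the same
way, with the right side of (\ref{eq:count}) as the objective. The conditional
expectations depend only on the distributions of sums of at most $n$ independent
$0/1$ variables, and these are computed by dynamic programming.

The probabilities are irrational, but with polynomially many bits we can keep the
total error over all decisions below $1/4$. By Lemmas \ref{lem:feas},
\ref{lem:second} and \ref{lem:add}, the resulting feasible set has
$|F|>\OPT-C/4-1/4$. Both $|F|$ and $\OPT-C/4$ are multiples of $1/4$, so
$|F|\ge\OPT-C/4$.

Return the larger of $F$ and the set of Lemma~\ref{lem:half}. Its size is at least
\[
 \frac23\Big(\OPT-\frac C4\Big)+\frac13\cdot\frac C2=\frac23\,\OPT. \qquad\Box
\]
\end{proof}

\noindent{\bf Remark}: Lemmas \ref{lem:half} and \ref{lem:add} also show that the
integrality gap of LP1 on unweighted instances is at most $3/2$.

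\section{Approximation Algorithms for the weighted case}

Let $(x,y,z)$ be any feasible solution of LP1. In this section we use the notation
\[
 q_u=\frac{1+2\ell_u}4,\qquad m_{uv}=y_{uv}+z_{uv},\qquad a_{uv}=\frac{m_{uv}}{\ell_u},
\]
with $a_{uv}=0$ if $\ell_u=0$. By (\ref{c2}) and (\ref{c3}) we have $a_{uv}\le1$ and
$\sum_va_{uv}\le c_u$. A sum over $(u,v)$ runs over ordered pairs of adjacent vertices.

\subsection{LP based Algorithm}

An edge between two low vertices needs room at both ends. We let the two ends decide
separately, and we pay for their disagreements.

\medskip\noindent{\bf Algorithm 2}

\smallskip\noindent
Step 1: Put each vertex $v$ into $H$ with probability $1-q_v=1/4+x_v/2$. Mark each edge
$uv$ with probability $\rho_{uv}=z_{uv}/(2\min\{q_u,q_v\})$, which is at most $1$ by
(\ref{c2}). All these choices are independent.

\smallskip\noindent
Step 2: An edge $uv$ is {\em available} to $u$ if $v\in H$ or $uv$ is marked. Each
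$u\notin H$ picks its $c_u$ heaviest available edges, or all of them if there are
fewer.

\smallskip\noindent
Step 3: Output the set $F_1$ of edges that have an end outside $H$ and were picked by
each of their ends outside $H$.

\medskip
Every vertex outside $H$ respects its bound, so $F_1$ is feasible. For the analysis we
need a weighted form of Lemma~\ref{lem:clock}. For $0<\lambda<1$ and $0<a\le1$ define
\[
 \gamma_\lambda(a)=\frac{\lambda a}{1-(1-\lambda)^a}.
\]

\begin{lemma}\label{lem:top}
Let $k\ge0$ be an integer. Suppose that items $i$ have weights $w_i\ge0$ and numbers
$a_i\in(0,1]$ with $\sum_ia_i\le k$, and that they are present independently with
probabilities $\pi_i$. Then for every $\lambda\in(0,1)$, the $k$ heaviest present items
(all of them, if there are fewer) have expected total weight at least
\[
 \sum_i w_i\min\{\lambda a_i,\ \pi_i\gamma_\lambda(a_i)\}.
\]
\end{lemma}

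\begin{proof}
Put $p_i=1-(1-\lambda)^{a_i}$, $\sigma_i=\min\{1,\pi_i/p_i\}$ and $w_i'=\sigma_iw_i$.
Form a set $R$ by taking each $i$ independently with probability $p_i$. Let $Q$ consist
of the $\min\{k,|R|\}$ items of $R$ that are heaviest under $w'$. For $t\ge0$, apply
Lemma~\ref{lem:clock} with $\theta=-\ln(1-\lambda)$ to the items with $w_i'>t$. It shows
that the expected number of these items in $Q$ is at least
$\lambda\sum_{i:w_i'>t}a_i$. Integrating over $t$ gives
$\Ex w'(Q)\ge\lambda\sum_iw_i'a_i$, which is the sum in the statement.

Now retain each item of $R$ independently with probability $\sigma_i$. Since
$p_i\sigma_i\le\pi_i$, the retained items can be coupled so as to be a subset of the
present items. At most $k$ items of $Q$ are retained, and their expected $w$-weight is
$\Ex w'(Q)$. $\Box$
\end{proof}

\begin{lemma}\label{lem:calc2}
Let $0<m\le\ell\le1$, $a=m/\ell$, $q=(1+2\ell)/4$, $\lambda=11\ell/(20q)$ and
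$\pi\ge(1+2m)/4$. Then $\lambda\le 11/15$ and
\[
 q\min\{\lambda a,\ \pi\gamma_\lambda(a)\}\ \ge\ \frac{11-a}{20}\,m .
\]
\end{lemma}

\begin{proof}
The number $\lambda$ increases with $\ell$ and equals $11/15$ at $\ell=1$. Since
$q\lambda a=11m/20$, only the second term of the minimum needs an argument.

The function $t/(1-\eu^{-t})$ is convex for $t>0$, because its second derivative has
the sign of $(t-2)\eu^t+t+2=\sum_{i\ge3}(i-2)t^i/i!$. Hence $\gamma_\lambda$ is convex.
Moreover $\gamma_\lambda(1)=1$ and
\[
 \gamma_\lambda'(1)=1+\frac{(1-\lambda)\ln(1-\lambda)}{\lambda}
 =\sum_{i\ge1}\frac{\lambda^i}{i(i+1)} .
\]
Thus $\gamma_\lambda'(1)/\lambda$ increases with $\lambda$. At $\lambda=11/15$ we have
$\gamma_\lambda'(1)=1-\frac4{11}\ln\frac{15}4<0.52<\frac8{11}\lambda$. The tangent at
$1$ therefore gives
\[
 \gamma_\lambda(a)\ \ge\ 1-\tfrac8{11}\lambda(1-a)\qquad\text{whenever }\lambda\le11/15 .
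\]
Put $\Delta=\ell-m=\ell(1-a)$ and $s=1-2m$. Then
\begin{align*}
 16\,q\pi\gamma_\lambda(a)&\ge(1+2m)\big(1+2\ell-\tfrac85\Delta\big)
 =(1+2m)\big(1+2m+\tfrac25\Delta\big)\\
 &=8m+s^2-\tfrac25s\Delta+\tfrac45\Delta .
\end{align*}
On the other side, $16\cdot\frac{11-a}{20}m=8m+\frac45a\Delta$. Since $1-a\ge\Delta$,
the difference of the two is at least $s^2-\frac25s\Delta+\frac45\Delta^2\ge0$. $\Box$
\end{proof}

\begin{lemma}\label{lem:weighted}
The output of Algorithm 2 satisfies
\[
 \Ex w(F_1)\ \ge\ \sum_{(u,v)}\frac{11-a_{uv}}{20}\,w_{uv}y_{uv}
 +\frac58\sum_{uv\in E}w_{uv}z_{uv}.
\]
\end{lemma}

\begin{proof}
Let $W_u$ be the weight picked by $u$, with $W_u=0$ for $u\in H$. Let $P$ be the weight
of the marked edges with both ends outside $H$. Then
\begin{equation}\label{eq:est}
 w(F_1)\ \ge\ \sum_uW_u-P .
\end{equation}
To see this, consider one edge. If exactly one end is outside $H$, the edge lies in
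$F_1$ precisely when that end picks it. If both ends are outside $H$ and the edge is
marked, it is counted once in $P$, and it lies in $F_1$ if it is picked twice. No other
edge is picked.

The edge $uv$ is available to $u$ with probability
\[
 1-q_v+q_v\rho_{uv}\ \ge\ \frac14+\frac{x_v}2+\frac{z_{uv}}2\ \ge\ \frac{1+2m_{uv}}4 .
\]
As $G$ is simple, these events for the different edges at $u$ are independent of each
other and of the event $u\notin H$. Apply Lemmas \ref{lem:top} and \ref{lem:calc2} to
the edges at $u$ with $m_{uv}>0$, taking $\lambda=11\ell_u/(20q_u)$. We obtain
\[
 \Ex W_u\ \ge\ \sum_{v\in N(u)}\frac{11-a_{uv}}{20}\,w_{uv}(y_{uv}+z_{uv}).
\]
Each coefficient $(11-a_{uv})/20$ is at least $1/2$, so the two ends of $uv$ together
collect at least $w_{uv}z_{uv}$ from $z_{uv}$. Finally, $uv$ is counted in $P$ with
probability
\[
 q_uq_v\rho_{uv}=\tfrac12\max\{q_u,q_v\}z_{uv}\le\tfrac38z_{uv}.
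\]
Take expectations in (\ref{eq:est}). $\Box$
\end{proof}

\begin{theorem}\label{thm:two}
For weighted PDBEP with arbitrary bounds, a feasible set of weight at least
$\LP/2\ge\OPT/2$ can be found in deterministic polynomial time.
\end{theorem}

\begin{proof}
Use an optimal solution of LP1. The proof of Lemma~\ref{lem:weighted} shows that the
right side of (\ref{eq:est}) has expectation at least $\LP/2$. Its conditional
expectations can be computed exactly. Indeed, all probabilities are rational, and for
$u\notin H$ the number of picked edges heavier than a given threshold is the minimum of
$c_u$ and a sum of independent $0/1$ variables. So the method of conditional
expectations applies. $\Box$
\end{proof}

\subsection{The Integrality Gap}

A directed cut of a digraph is the set of arcs that go from some vertex set to its
complement. Alon et al.\ \cite{ABGLS} proved that for every $\epsilon>0$ there is an
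acyclic digraph with $L>0$ arcs in which every directed cut has at most
$(1/4+\epsilon)L$ arcs. We encode such a digraph by degree bounds.

\begin{theorem}\label{thm:gap}
The supremum of $\LP/\OPT$ over weighted instances is exactly $2$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:two} gives the upper bound. For the lower bound take a digraph as
above, without isolated vertices. Number its vertices $1,\dots,r$ so that every arc
$i\to j$ has $i<j$. Let $t$ be a large integer. Replace vertex $i$ by a class $V_i$ of
$n_i=t^{r-i}$ vertices. Replace each arc $i\to j$ by all edges between $V_i$ and $V_j$,
each of weight $1/(n_in_j)$. Let $c_v$ be the number of edges from $v$ to later classes,
or $1$ if there are none. Then $c_v\le rn_j$ for $v\in V_j$.

Set $x\equiv1/2$, set $y_{uv}=1/2$ for each edge $uv$ with $u$ in the earlier class, and
set all other variables to $0$. This is a feasible solution of LP1 with value $L/2$.

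Now consider a feasible edge set. A low vertex of $V_j$ has at most $rn_j$ chosen edges
to earlier classes, each of weight at most $1/(tn_j^2)$. So the chosen edges whose later
end is low weigh at most $r^2/t$ in total. In every other chosen edge the later end is
high and the earlier end is low. If $h_i$ is the fraction of high vertices in $V_i$,
these edges weigh at most $\sum_{i\to j}(1-h_i)h_j$. This is the expected size of a
random directed cut, so it is at most $(1/4+\epsilon)L$. Hence
$\OPT\le(1/4+\epsilon)L+r^2/t$. Let $t\to\infty$ and then $\epsilon\to0$. $\Box$
\end{proof}

\subsection{SDP based Algorithm}

In Lemma~\ref{lem:weighted} the coefficient drops to $1/2$ only when $a_{uv}=1$. On such
edges a directed cut algorithm does better. Add to LP1 unit vectors $s_0$ and $s_v$
($v\in V$), together with the constraints
\begin{equation}\label{c4}
 y_{uv}\ \le\ \tfrac14\,(1+s_0\cdot s_u-s_0\cdot s_v-s_u\cdot s_v)\qquad\forall(u,v).
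\end{equation}
Call the resulting semidefinite program SDP1. It is a relaxation of PDBEP: take
$s_v=s_0$ for low vertices and $s_v=-s_0$ for high vertices.

We use the following result from the directed cut analysis of Goemans and Williamson
\cite{GW}. For any unit vectors $s,s',s''$, a uniformly random hyperplane through the
origin leaves all three on one side with probability at least
\begin{equation}\label{eq:gw}
 \frac\beta4\,(1+s\cdot s'+s\cdot s''+s'\cdot s''),\qquad\text{where }\beta=0.796 .
\end{equation}

\noindent{\bf Algorithm 3}

\smallskip\noindent
Step 1: Compute a feasible solution of SDP1 with value $S\ge0.999\,\OPT$.

\smallskip\noindent
Step 2: Run Algorithm 2 on its part $(x,y,z)$ to obtain $F_1$.

\smallskip\noindent
Step 3: Let $H'$ be the set of vertices $v$ for which a random hyperplane separates
$s_v$ from $s_0$. Each $u\notin H'$ picks its $c_u$ heaviest edges to $H'$, or all of
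them if there are fewer. Let $F_2$ be the set of picked edges.

\smallskip\noindent
Step 4: Output the heavier of $F_1$ and $F_2$.

\medskip
Step 1 takes polynomial time. Edges whose ends both have bound $0$ can be ignored, and
then $\OPT$ is at least the largest weight, so a small additive error is enough.
Rounding errors in a numerical solution are removed by keeping $x$ in $[0,1]$, mixing
the normalized Gram matrix slightly with the identity, and decreasing $y$ and $z$.

\begin{theorem}\label{thm:sdp}
For weighted PDBEP with arbitrary bounds, Algorithm 3 runs in polynomial time and
returns a feasible set of expected weight at least $\OPT/1.94$.
\end{theorem}

\begin{proof}
Every edge of $F_2$ has an end outside $H'$, and that end respects its bound. So $F_2$
is feasible. Since $0\le a_{uv}\le1$ and $\sum_va_{uv}\le c_u$, a vertex $u\notin H'$
picks weight at least $\sum_{v\in N(u)\cap H'}a_{uv}w_{uv}$. Applying (\ref{eq:gw}) to
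$s_0,s_u,-s_v$ and using (\ref{c4}), we get $\Pr[u\notin H',\,v\in H']\ge\beta y_{uv}$.
Therefore
\[
 \Ex w(F_2)\ \ge\ \beta\sum_{(u,v)}a_{uv}w_{uv}y_{uv}.
\]
We add this to $20\beta$ times the bound of Lemma~\ref{lem:weighted}. The terms in
$a_{uv}$ cancel, and we obtain
\[
 20\beta\,\Ex w(F_1)+\Ex w(F_2)\ \ge\ 11\beta\sum_{(u,v)}w_{uv}y_{uv}
 +\frac{25}2\beta\sum_{uv\in E}w_{uv}z_{uv}\ \ge\ 11\beta S .
\]
So the heavier set has expected weight at least
\[
 \frac{11\beta}{20\beta+1}\,S\ >\ 0.5174\,S\ \ge\ 0.5168\,\OPT\ \ge\ \frac{\OPT}{1.94}
\]
when $\OPT>0$, and the case $\OPT=0$ is trivial. $\Box$
\end{proof}

\section{Future work}

The integrality gap of LP1 on unweighted instances lies between $4/3$ and $3/2$. The
lower bound comes from a $4$-cycle with all bounds equal to $1$, where $\OPT=2$ while
$x\equiv y\equiv1/3$, $z\equiv0$ has value $8/3$. We do not know the exact gap.

In the weighted case, Theorem~\ref{thm:gap} shows that any factor below $2$ needs a
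stronger upper bound than LP1. Algorithm 3 uses the vectors and the linear variables in
two separate roundings, and a single rounding that uses both may give a better
constant. It would also be interesting to extend these methods to the edge demands
of \cite{AJR}.

\end{document}
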